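\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{How close can a sum of IID integer random variables come to the
Gaussian entropy?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X^{(n)}$ be the sum of $n$ independent and identically distributed (IID)
integer random variables of variance $v$. Sharma, Das and Muthukrishnan showed
that, for summands with span one and finite moments, the margin in the Entropy
Power Inequality (EPI) for $(X^{(m)},X^{(n)})$ as $m\to\infty$ is determined by
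the deficit $\frac12\log(2\pi\e nv)-H(X^{(n)})$. We prove that for each fixed
$n\ge2$, the infimum of this deficit over all integer distributions of variance
$v$ is $\e^{-(\psi(n)+o(1))v}$ as $v\to\infty$. We find $\psi(2)=2\pi^2$ and
$\psi(3)=8\pi^2/3$, and for $n\geq4$ we characterize $\psi(n)$ by an obstacle
problem in the plane. Discrete Gaussian summands attain the exponent for $n=2,3$.
For every $n\ge4$, we construct log-concave summands whose deficit is
exponentially smaller than theirs.
\end{abstract}

\section{Introduction}

Shannon's Entropy Power Inequality has a formal discrete counterpart,
\begin{equation}\label{epi}
\e^{2H(X+Y)}\ge \e^{2H(X)}+\e^{2H(Y)},
\end{equation}
where $X,Y$ are independent and $H(\cdot)$ is the discrete entropy in nats. It
fails for some pairs. Harremo\"es and Vignat proved it for Binomial
distributions with success probability $1/2$ \cite{HV}.

Sharma, Das and Muthukrishnan \cite{SDM} studied \eqref{epi} for sums $X^{(m)}$
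and $X^{(n)}$ of IID copies of an integer random variable $X$ with finite moments
and variance $v$. They obtained it when $m$ and $n$ are both large. In their
semi-asymptotic case, where only $m$ is large, the outcome depends on the
\emph{entropy deficit}
\begin{equation}
D_n(X)\triangleq\tfrac12\log(2\pi\e nv)-H(X^{(n)}).
\end{equation}
Using Knessl's expansion \cite{Kn}, they showed that $D_n(X)>0$ once $n$ passes a
threshold that depends on $X$. We ask how far this inequality can be improved
when $n$ is fixed and only the variance of $X$ is known.

Gavalakis and Kontoyiannis showed that $D_n(X)\to0$ for every $X$ with span one
and finite variance \cite{GK}. The general lower bound recorded there,
$D_n(X)\ge-\frac12\log(1+1/(12nv))$, is negative. Approximate versions of the EPI
and of entropy monotonicity are given in Refs.~\cite{Tao,Gav}; their error terms
are much larger than the quantities considered here. In the other direction, sums
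of discrete Gaussians are known to be exponentially close to a discrete Gaussian
\cite{KLS}. We know of no published positive lower bound on $D_n(X)$ in terms of
$n$ and $v$ alone.

In this paper, we show that for every fixed $n\ge2$,
\begin{equation}
\inf_X D_n(X)=\e^{-(\psi(n)+o(1))v}\qquad\text{as } v\to\infty,
\end{equation}
where $X$ ranges over all integer random variables of variance $v$. No higher
moments are assumed. The exponent $\psi(n)$ is defined in Section~\ref{sec:exp}
by an obstacle problem.

The natural candidate for the infimum is the discrete Gaussian, which maximizes
the entropy of one summand for a given mean and variance. Its exponent is
$4\pi^2(1-1/n)$. We show that this is optimal for $n=2$ and $n=3$, whereas
\begin{equation}
4\pi^2\Big(1-\frac1n\Big)<\psi(n)\le\frac{\pi^2(n+1)^2}{2n}
\quad\text{and}\quad \psi(n)\ge2\pi\log n\qquad (n\ge4).
\end{equation}
In particular, $\psi(n)$ is unbounded, while the discrete Gaussian exponent stays
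below $4\pi^2$.

Lastly, we deduce that $\psi(n)$ is also the exponent of the smallest margin in
the semi-asymptotic EPI of Ref.~\cite{SDM}.

Several of our tools come from elsewhere. The norm in Section~\ref{sec:norm} is a
form of the $\chi^2$ distance between Gaussian mixtures used by Wu and Verd\'u
\cite{WV}. Truncating a summand and then continuing its characteristic function
to the complex plane is the classical method for the stability of Cram\'er's
theorem (see Ref.~\cite{LO}). The upper bound on the density of zeros in our
obstacle problem comes from the theory of discrete orthogonal polynomials
\cite{Ra,DS}. Test polynomials with zeros at adjacent integers are standard in
discrete moment problems \cite{IO}.

\section{The exponent}\label{sec:exp}

Throughout, $n\ge2$ is fixed, $z=x+iy$, and $s_+=\max(s,0)$. Let
\begin{equation}
\lambda\triangleq\frac n{n+1},\quad \kappa\triangleq\frac{2n}{n^2-1},\quad
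a_0\triangleq2\pi^2\Big(1-\frac1n\Big),\quad
a_1\triangleq\frac{\pi^2(n+1)^2}{4n}.
\end{equation}
Note that $a_0=2\pi^2/(\lambda+\kappa)$ and
$a_1=\pi^2/(2\lambda)+\pi^2/(2\kappa)$. For $a>0$, let
\begin{equation}
\Psi_a(z)\triangleq a-\tfrac12\lambda x^2+\tfrac12(\lambda+\kappa)y^2 .
\end{equation}
We look for a continuous, compactly supported $u:\C\to[0,\infty)$ that satisfies,
in the sense of distributions,
\begin{equation}\label{obst}
\Delta u=\kappa\chi\,dA-2\pi\rho\,dx,\qquad
\one_{\{u>0\}}\le\chi\le1,\qquad
\one_{\{u<\Psi_a\}}\le\rho\le\one_{\{u\le\Psi_a\}}.
\end{equation}
Here $dA$ is area, $dx$ is length on the real axis, and $\chi$ and $\rho$ are
functions on $\C$ and $\R$, defined almost everywhere. We write
\[
V=V_a\triangleq\Psi_a-u,\qquad \Omega\triangleq\{u>0\},\qquad
b(y)\triangleq\tfrac\kappa2\big(\tfrac\pi\kappa-|y|\big)_+^2 .
\]
Later, $\e^{vV}$ will be the size of an optimal test function, and $\rho$ the
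fraction of lattice points at which it vanishes.

\begin{lemma}\label{lem:obst}
Problem \eqref{obst} has a unique solution $u$. It is even in $x$ and in $y$, and
has the following properties.
\begin{enumerate}
\item[(i)] $u\le b$. The function $u$ is non-increasing in $|x|$ and in $|y|$,
and $b-u$ is non-increasing in $|y|$.
\item[(ii)] For $y\ne0$, $V$ is strictly decreasing in $|x|$.
\item[(iii)] If $a<a'$, then $0\le V_{a'}-V_a\le a'-a$, and the first inequality
is strict off the real axis.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:obst}. \end{proof}

For a compactly supported measure $m$, let $U^m(z)\triangleq\int\log|z-s|\,dm(s)$.
The function $V-U^\rho$ has the bounded Laplacian $\kappa(1-\chi)$. It is
therefore $C^1$ in $\C$ and harmonic in $\Omega$. Since circular means of $u$ are
non-negative, Jensen's formula gives
\begin{equation}\label{jensen}
\int_0^s\Big(\int_{x-t}^{x+t}\rho\Big)\frac{dt}t\le u(x)+\frac{\kappa s^2}4
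\qquad(x\in\R,\ s>0).
\end{equation}
Letting $s\to0$ at Lebesgue points shows that $\rho=0$ almost everywhere outside
$\Omega$.

Define
\begin{equation}
W(a)\triangleq\min_{\eta\ge0}\,[V_a(i\eta)-2\pi\eta].
\end{equation}
Every minimizer is positive, because $U^\rho(i\eta)-U^\rho(0)\le\pi\eta$ and
$V-U^\rho$ is $C^1$ and even in $y$. By Lemma~\ref{lem:obst}(iii), $W$ is
strictly increasing and $1$-Lipschitz.

For $n\ge3$, the number $\eta=\pi/\lambda$ is at most $\pi/\kappa$, and
Lemma~\ref{lem:obst}(i) gives
$u(x)\le u(0)\le u(i\eta)+\pi\eta-\kappa\eta^2/2$. Since
$V(i\eta)\ge W(a)+2\pi\eta$, it follows that
\begin{equation}\label{realV}
V(x)\ge W(a)+\frac{\pi^2}{2\lambda}-\frac{\lambda x^2}2\qquad(x\in\R,\ n\ge3).
\end{equation}

\begin{theorem}\label{thm:zero}
The function $W$ has a unique zero $a_*$. For $n=2,3$, $a_*=a_0$. For $n\ge4$,
$a_0<a_*\le a_1$ and $a_*\ge\pi\log n$.
\end{theorem}
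\begin{proof}
The minimum of $\Psi_a(i\eta)-2\pi\eta$ is $a-a_0$, attained at
$\eta_0=2\pi(1-1/n)$. Hence $W(a)\le a-a_0$. The function
$\Psi_a(i\eta)-b(\eta)-2\pi\eta$ is convex for $\eta\geq0$. Its critical point is
$\eta_0$ if $n\le3$ and $\pi/\lambda$ if $n\ge3$. Since $u\le b$, we get
$W(a)=a-a_0$ for $n\le3$ and $W(a)\ge a-a_1$ for $n\ge3$.

Now let $n\ge4$ and $a=a_0$. We show that $u(i\eta_0)>0$, which gives $W(a_0)<0$.
We compare $u$ with a function built from the classical quadrature domain of a
segment (see Ref.~\cite{Da}). Let $\ell=4/\kappa$, $0<\beta<\pi/4$ and
$\alpha=\tan\beta$, and put
\[
\Omega_1=\{\ell\artanh w:|w|<\alpha\},\qquad
S(z)=\ell\artanh\frac{\alpha^2}{\tanh(z/\ell)} .
\]
The boundary of $\Omega_1$ meets the imaginary axis at $\pm ih$, where
$h=\ell\beta$. The function $S$ is analytic in $\Omega_1\setminus[-M,M]$, where
$M=\frac\ell2\log\sec2\beta$, and $S(z)=\bar z$ on $\partial\Omega_1$. Thus the
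closed form $\re[(\bar z-S)\,dz]$ vanishes on $\partial\Omega_1$. There is
therefore a continuous function $u_1$, even in $x$ and $y$ and zero outside
$\Omega_1$, with
\[
(\partial_x-i\partial_y)u_1=\tfrac\kappa2(\bar z-S)
\quad\text{in }\Omega_1\setminus[-M,M].
\]
On the upper side of the segment, $\im S=-\pi\ell/2$. Hence
$\Delta u_1=\kappa\,dA-2\pi\one_{[-M,M]}\,dx$ in $\Omega_1$.

For $0<y<h$,
\[
-\partial_yu_1(iy)=\frac\kappa2\Big[\ell\arctan\frac{\alpha^2}{\tan(y/\ell)}-y\Big]
\in(0,\pi-\kappa y].
\]
So $u_1(iy)>0$ for these $y$, and $u_1(0)\le\pi h-\kappa h^2/2$. For $0<x<M$, the
convexity of $\artanh$ gives
$\re S=\ell\artanh(\alpha^{-2}\tanh(x/\ell))\ge x/\alpha^2$. Since
$2\lambda/\kappa=n-1$,
\[
u_1(x)+\tfrac12\lambda x^2\le\pi h-\tfrac12\kappa h^2
+\tfrac14\kappa(n-\cot^2\beta)x^2\qquad(|x|\le M).
\]
At $\beta=\pi/(n+1)$ we have $h=\eta_0$ and $\pi h=a_0$. The right side is then
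strictly less than $a_0$ on $[-M,M]$, provided that
\begin{equation}\label{numeric}
(n-\cot^2\beta)(\log\sec2\beta)^2<8\beta^2 .
\end{equation}
For $n=4$, the left side is $(3-2/\sqrt5)\log^2(1+\sqrt5)<2.91$ and the right
side exceeds $3.15$. For $n\ge5$, we have
$n-\cot^2\beta\le(n+1)-(n+1)^2/\pi^2\le\pi^2/4$, and
$\log\sec2\beta\le(6\beta/\pi)\log2$ by convexity. The left side is then at most
$9(\log2)^2\beta^2<8\beta^2$. This proves \eqref{numeric}.

Increase $\beta$ slightly. Then $h>\eta_0$, and still $u_1\le\Psi_{a_0}$ on
$[-M,M]$. At points of this segment where $u_1>u$, we have $\rho=1$. So $u_1-u$
is subharmonic wherever it is positive, and the maximum principle gives
$u\ge u_1$. Hence $u(i\eta_0)>0$.

Finally, let $a=a_*$. By \eqref{realV}, $V>0$ and $\rho=1$ on $[-\pi,\pi]$.
Taking $x=0$ and $s=\pi\sqrt n$ in \eqref{jensen}, we get
$a_*\ge u(0)\ge2\pi+\pi\log n-8\pi^2/15\ge\pi\log n$.
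\end{proof}

We set $\psi(n)\triangleq2a_*$. By the \emph{discrete Gaussian} of variance $v$,
we mean the distribution on $\Z$ proportional to $\e^{-k^2/(2v')}$, with $v'$
chosen to make the variance $v$. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $n\ge2$, and let $d_n(v)$ be the infimum of $D_n(X)$ over all integer random
variables $X$ of variance $v$. Then $d_n(v)>0$ for all large $v$, and
\begin{equation}
\lim_{v\to\infty}-\frac1v\log d_n(v)=\psi(n).
\end{equation}
The limit is unchanged if $X$ is required to be symmetric and log-concave with
support $\Z$. For the discrete Gaussian, $-v^{-1}\log D_n(X)\to4\pi^2(1-1/n)$,
which equals $\psi(n)$ if and only if $n\le3$.
\end{theorem}

The proof occupies the next three sections.

\section{A norm that measures the deficit}\label{sec:norm}

From now on $v\to\infty$. We write $A\lesssim B$ for $A\le\e^{o(v)}B$, and $C$
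denotes a constant independent of $v$.

Let $X$ have mean $\mu$ and mass function $p$, and let $p_n=p^{*n}$. Let
$\gamma_n(k)$ be the $\mathcal N(n\mu,nv)$ density at $k\in\Z$, so that
\begin{equation}\label{kl}
D_n(X)=\sum_kp_n(k)\log\frac{p_n(k)}{\gamma_n(k)} .
\end{equation}
We also regard $p_n$ and $\gamma_n$ as measures in the variable $x=(k-n\mu)/v$.
Then $p$ is a measure on $\cL\triangleq(\Z-\mu)/v$. For $\zeta=t+i\tau$, let
$\hat m(\zeta)\triangleq\int\e^{iv\zeta x}\,dm(x)$. The law
$\Gamma\triangleq\mathcal N(0,1/v)$ has transform
$g(\zeta)\triangleq\e^{-v\zeta^2/2}$. By Poisson summation,
\begin{equation}\label{theta}
\hat\gamma_n(\zeta)=\sum_{j\in\Z}\e^{2\pi ijn\mu}g(\zeta+2\pi j)^n,\qquad
|\hat\gamma_n-g^n|\le3\e^{nv(\tau^2-\pi^2)/2}\quad(|t|\le\pi).
\end{equation}
The same formulas hold for $\gamma_1$, with $1$ in place of $n$.

Let
\[
Q(z)\triangleq\frac{x^2}{2(n+1)}+\frac{y^2}{2(n-1)},\qquad
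Q^*(\zeta)\triangleq\frac{(n-1)t^2+(n+1)\tau^2}2 .
\]
We have
\begin{equation}\label{Qid}
Q(z)=\frac{\kappa|z|^2}4-\frac{\re z^2}{2(n^2-1)},\qquad
\Psi_a(z)=a+Q(z)-\frac{\re z^2}2 .
\end{equation}
For a real signed measure $\nu$ on $\R$ and an entire function $F$, define
\[
\|\nu\|^2\triangleq\int_\C|\hat\nu|^2\e^{-2vQ^*}dA,\qquad
\|F\|_{\cF}^2\triangleq\int_\C|F|^2\e^{-2vQ}dA .
\]
Let $\cF$ be the space of entire functions with $\|F\|_\cF<\infty$.

\begin{lemma}\label{lem:dual}
Every $F\in\cF$ satisfies $|F|\le C\sqrt v\,\|F\|_\cF\,\e^{vQ}$. If
$\int\e^{vQ}d|\nu|<\infty$, then
$\sup_{\|F\|_\cF\le1}|\int F\,d\nu|=c_nv\|\nu\|$, where $c_n>0$ depends only on $n$.
\end{lemma}
\begin{proof}
By \eqref{Qid}, multiplication by $\e^{vz^2/(2(n^2-1))}$ identifies $\cF$ with
the Fock space of weight $\e^{-\kappa v|z|^2/2}$. So $\cF$ has the reproducing
kernel
\[
K(z,w)=\frac{\kappa v}{2\pi}\exp\Big[\frac{\kappa vz\bar w}2
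-\frac{v(z^2+\bar w^2)}{2(n^2-1)}\Big].
\]
The first claim follows from $K(z,z)=\frac{\kappa v}{2\pi}\e^{2vQ(z)}$. The square
of the supremum is $\iint K\,d\nu\,d\nu$. For real $s,s'$, a Gaussian integration
gives
$K(s,s')=c_n^2v^2\int\e^{iv\zeta s}\,\overline{\e^{iv\zeta s'}}\,\e^{-2vQ^*}dA$,
which proves the second claim.
\end{proof}

The next two lemmas compare $D_n(X)$ with $\|p-\Gamma\|^2$.

\begin{lemma}\label{lem:upper}
Let $X$ have mean $0$, variance $v$ and mass function $p=\gamma_1+\omega$. Then
\[
D_n(X)\lesssim\|p-\Gamma\|^2
+\Big(\sum_k|\omega(k)|\e^{k^2/(4v)}\Big)^{2n}+\e^{-n\pi^2v}.
\]
\end{lemma}
\begin{proof}
Since $\mu=0$, \eqref{theta} gives $\sum\gamma_n\ge1$. Hence \eqref{kl} and
$\log s\le s-1$ give $D_n(X)\le\sum(p_n-\gamma_n)^2/\gamma_n$. We have
$1/\gamma_n(k)=2nv\int\e^{-2k\tau-2nv\tau^2}d\tau$, so by Parseval's identity
\[
D_n(X)\le\frac{nv}\pi\int_{|t|\le\pi}|\hat p^{\,n}-\hat\gamma_n|^2
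\e^{-2nv\tau^2}dA .
\]
Moreover,
\[
|\hat p^{\,n}-\hat\gamma_n|\le C\big(|\hat p-g|\,|g|^{n-1}+|\hat\omega|^n
+|\hat\gamma_1-g|^n+|\hat\gamma_n-g^n|\big).
\]
The first term contributes $\lesssim\|p-\Gamma\|^2$, because
$|g|^{n-1}\e^{-nv\tau^2}=\e^{-vQ^*}$. For the second, we use Minkowski's
inequality: the $L^{2n}$ norm of $\e^{ik\zeta-v\tau^2}$ on the strip is at most
$C\e^{k^2/(4v)}$. The last two terms are bounded by \eqref{theta}.
\end{proof}

For the converse, suppose that along a sequence $v\to\infty$,
\begin{equation}\label{small}
D_n(X)\le\delta^2,\qquad\delta\triangleq\e^{-av},\qquad0<a<n\pi^2 .
\end{equation}
By $s\log s-s+1\ge(\sqrt s-1)^2$ and $\sum\gamma_n\le1+3\e^{-2\pi^2nv}$,
\begin{equation}\label{hell}
\sum(\sqrt{p_n}-\sqrt{\gamma_n})^2\le D_n(X)+3\e^{-2\pi^2nv}\lesssim\delta^2 .
\end{equation}
Let $L\triangleq2\sqrt{an}$. Then $\gamma_n(|x|>L)\lesssim\delta^2$, and hence
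$p_n(|x|>L)\lesssim\delta^2$. Chebyshev's inequality gives
$p_{n-1}([-1,1])\to1$, so $p(|x|>L+1)\lesssim\delta^2$. Whenever \eqref{small} is
assumed, we delete this part of $p$. This removes mass $\lesssim\delta^2$ from
$p_n$, so the left side of \eqref{hell} remains $\lesssim\delta^2$.

\begin{lemma}\label{lem:lower}
Suppose that \eqref{small} holds with $a<n\pi^2/2$. Let $\tilde p$ be the
restriction of $p$ to $|x|\le(n+1)\sqrt{a/n}$. Then
$\|\tilde p-\Gamma\|\lesssim\e^{-av}$ along a subsequence.
\end{lemma}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

We need two more facts about the lattice. For $F\in\cF$, write
$G(z)=F(z)\e^{-vz^2/2}$ and $q(z)=\e^{2\pi i(vz+\mu)}$. The function $G$ has
Gaussian decay in horizontal strips. Poisson summation and a shift of contours
give, for every $\eta>0$,
\begin{equation}\label{contour}
\frac1v\sum_{\cL}G-\int_\R G
=\int_{\im z=\eta}\frac{Gq}{1-q}\,dz+\int_{\im z=-\eta}\frac{G}{q-1}\,dz .
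\end{equation}
If $G$ is real on $\R$, the two integrals are complex conjugates.

\begin{lemma}\label{lem:nodes}
Let $0\le\rho\le1$ have compact support. There is a finite set $T\subset\cL$ such
that, with $P(z)=\prod_{s\in T}(z-s)$, the following hold.
\begin{enumerate}
\item[(i)] $T$ lies within $2/v$ of the support of $\rho$, and contains each
$s\in\cL$ such that $\rho=1$ almost everywhere on $[s-2/v,s+2/v]$.
\item[(ii)] $P\ge0$ on $\cL$, and the counting measure of $T$ divided by $v$
converges weakly to $\rho\,dx$.
\item[(iii)] On any fixed compact set, $\log|P|=vU^\rho+O(\log v)$ at distance at
least $1/v$ from $T$. On $T$, $\log|P'|=vU^\rho+O(\log v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $s_j=(j-\mu)/v$ and $N(s)=\frac v2\int_{-\infty}^s\rho$. Put the pair
$\{s_{2j},s_{2j+1}\}$ into $T$ exactly when
$\lfloor N(s_{2j+2})\rfloor>\lfloor N(s_{2j})\rfloor$. The counting function of
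$T$ differs from $2N$ by $O(1)$, and (i) and (ii) follow. On a fixed interval, the
function $s\mapsto\log\max(|z-s|,1/v)$ has size and total variation $O(\log v)$.
Its sum over $T$ thus differs from its integral against $v\rho$ by $O(\log v)$.
Removing the truncation changes that integral by at most $2$, which gives (iii).
\end{proof}

\section{Lower bound for the deficit}

We show that \eqref{small} cannot hold along any sequence if $a>a_*$. This gives
$d_n(v)\ge\e^{-(2a_*+o(1))v}$. It is enough to consider $a$ close to $a_*$.

\subsection{Two summands}

Suppose that \eqref{small} holds with $n=2$ and $a>\pi^2$. Put $\zeta=\pi+w/v$,
with $w$ in a fixed compact set. Since $p$ now has bounded support, \eqref{hell}
and the Cauchy--Schwarz inequality give
$|\hat p(\zeta)^2-\hat\gamma_2(\zeta)|\lesssim\delta$. On the other hand,
$|g(\zeta)|^2$ has order $\e^{-\pi^2v}$. By \eqref{theta}, along a subsequence,
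\[
\big[\hat p(\zeta)/g(\zeta)\big]^2\longrightarrow1+c\,\e^{4\pi w},\qquad|c|=1,
\]
locally uniformly in $w$. The limit has simple zeros, whereas every zero of the
left side has even order. This contradicts Hurwitz's theorem.

\subsection{Three summands}

For $n\ge3$, we have $a_*\le a_1<n\pi^2/2$. By Lemma~\ref{lem:lower}, it suffices
to prove that for each $a>a_*$,
\begin{equation}\label{goal}
\|m-\Gamma\|\gtrsim\e^{-av}
\end{equation}
for all finitely supported measures $m\ge0$ on $\cL$, whatever the value of $\mu$.

Let $n=3$, $0<\beta<1/4$ and $j\in\{0,1\}$. The function
$F(z)=z^j\e^{\beta vz^2/2}\sin\pi(vz+\mu)$ vanishes on $\cL$, and
$\|F\|_\cF\lesssim\e^{\pi^2v/(1+2\beta)}$. Up to positive constants,
$|\int F\,d\Gamma|$ equals $\e^{-\pi^2v/(2-2\beta)}$ times $|\sin\pi\mu|$ if
$j=0$, and times $|\cos\pi\mu|$ if $j=1$. Choose the better $j$ and apply
Lemma~\ref{lem:dual}. As $\beta\uparrow1/4$,
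\[
\frac{\pi^2}{1+2\beta}+\frac{\pi^2}{2-2\beta}\longrightarrow\frac{4\pi^2}3=a_*,
\]
and \eqref{goal} follows.

\subsection{Four or more summands}

Here the positivity of $m$ is used. Let $n\ge4$ and $a>a_*$. We construct
$F\in\cF$ with
\begin{equation}\label{test}
F\ge0\text{ on }\cL,\qquad\int F\,d\Gamma\le-1,\qquad\|F\|_\cF\lesssim\e^{av}.
\end{equation}
Then $\int F\,d(m-\Gamma)\ge1$, and Lemma~\ref{lem:dual} gives \eqref{goal}.

Take the solution of \eqref{obst} at level $a$. Let $\eta$ attain $W=W(a)$, and
put $z_*=i\eta$. By Theorem~\ref{thm:zero}, $0<W\le a-a_*<a-a_0$. Hence
$u(z_*)\ge a-a_0-W>0$. So near $z_*$ we can write $V-2\pi y=\re\Phi$ with $\Phi$
analytic. Symmetry and minimality give $\Phi'(z_*)=0$.
Lemma~\ref{lem:obst}(ii) and Hopf's lemma, applied to the harmonic function
$\partial_xV$, give $\Phi''(z_*)=\partial_x^2V(z_*)<0$.

Let $B$ be an open disc centred at $0$ that contains the support of $u$, and let
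$\sigma=\frac\kappa{2\pi}(1-\chi)\one_B\,dA$. This measure is symmetric under
conjugation, and its support avoids $\Omega$. Since $u$ is the potential of
$\Delta u/(2\pi)$, there is a constant $c_B$ such that
\begin{equation}\label{pot}
U^\rho+U^\sigma=\tfrac\kappa{2\pi}U^{\one_BdA}-u\le c_B+\tfrac14\kappa|z|^2-u,
\end{equation}
with equality in $B$. Choose points $z_j$ in the support of $\sigma$ such that the
counting measure of all the $z_j$ and $\bar z_j$, divided by $v$, converges weakly
to $\sigma$. With $T$ and $P$ from Lemma~\ref{lem:nodes}, put
\[
F_0(z)=\exp\Big[v\Big(a-c_B-\frac{z^2}{2(n^2-1)}\Big)\Big]
P(z)\prod_j(z-z_j)(z-\bar z_j),\qquad G_0=F_0\e^{-vz^2/2}.
\]
Then $F_0\ge0$ on $\cL$. By \eqref{Qid}, \eqref{pot} and weak convergence,
\begin{equation}\label{G0}
v^{-1}\log|G_0|\le V+o(1)\quad\text{uniformly on compact sets.}
\end{equation}
To see this, bound $\log|z-s|$ by $\log\max(|z-s|,\epsilon)$, and let first
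$v\to\infty$ and then $\epsilon\to0$. Near $z_*$ there are no zeros, and
$v^{-1}\log|G_0|\to V$ uniformly. The polynomial factor has degree $O(v)$, so
$|G_0|\le\e^{v(\Psi_a-\kappa|z|^2/8)}$ outside a fixed disc.

Let $F=(z-s)^2F_0$ and $G=(z-s)^2G_0$, where $s\in\{0,\pm\sqrt3\eta\}$ is chosen
below. The preceding bounds give $\|F\|_\cF\lesssim\e^{av}$. Since $\rho=1$ where
$V>0$, Lemma~\ref{lem:nodes}(i) gives $V\le o(1)$ on $\cL\setminus T$. As $G$
vanishes on $T$, we get $\sum_\cL G\lesssim1$.

It remains to evaluate \eqref{contour}. Near $z_*$, let $\Phi_v$ be a branch of
$v^{-1}\log(G_0q)$. Then $\Phi_v'\to\Phi'$, so $\Phi_v'$ has a zero $z_v\to z_*$,
and $\re\Phi_v(z_v)\to W$. We integrate along the horizontal line through $z_v$.
By \eqref{G0} and Lemma~\ref{lem:obst}(ii), the part outside any fixed
neighbourhood of $z_*$ contributes $O(\e^{v(W-c)})$ for some $c>0$. Laplace's
method gives
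\[
\int\frac{Gq}{1-q}\,dz=\e^{v\Phi_v(z_v)}\sqrt{\frac{2\pi}{v|\Phi''(z_*)|}}\,
\big[(z_*-s)^2+o(1)\big].
\]
The three values of $(z_*-s)^2$ have arguments $\pi/3$, $\pi$ and $5\pi/3$. For
one of them, the real part of the integral is therefore at least
$\e^{v(W-o(1))}$. With this choice, \eqref{contour} gives
$\int_\R G\le\e^{o(v)}-\e^{v(W-o(1))}$. Since $W>0$ and
$\int F\,d\Gamma=\sqrt{v/(2\pi)}\int_\R G$, we obtain \eqref{test}.

\section{Distributions that attain the exponent}

In this section $\mu=0$.

\subsection{The discrete Gaussian}

By \eqref{theta}, $\hat\gamma_1-g=\sum_{j\ne0}g(\zeta+2\pi j)$. A Gaussian
integration shows that the $j$th term has norm at most $C\e^{-a_0j^2v}$ in
$L^2(\e^{-2vQ^*}dA)$. Hence $\|\gamma_1-\Gamma\|\lesssim\e^{-a_0v}$.

For the discrete Gaussian $p=\gamma_1+\omega$, Poisson summation gives
$|v'-v|\lesssim\e^{-2\pi^2v}$, and then
$\sum|\omega(k)|\e^{k^2/(4v)}\lesssim\e^{-2\pi^2v}$. By Lemma~\ref{lem:dual},
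$\|\omega\|\lesssim\e^{-2\pi^2v}$ as well. Since $2a_0\le n\pi^2$,
Lemma~\ref{lem:upper} gives $D_n(X)\lesssim\e^{-2a_0v}$. This completes the proof
of Theorem~\ref{thm:main} for $n=2,3$.

For $n\ge4$, take $t=2\pi/n$. Then $g(t)^{n-1}g(t-2\pi)=\e^{-a_0v}$, and
\eqref{theta} gives
\[
\hat p(t)^n-\hat\gamma_n(t)\ge n\e^{-a_0v}-\e^{-(2\pi^2-o(1))v}.
\]
The left side is at most $\sum|p_n-\gamma_n|$. The Cauchy--Schwarz inequality and
the first inequality of \eqref{hell} now give $D_n(X)\gtrsim\e^{-2a_0v}$. So the
discrete Gaussian has exponent exactly $2a_0$.

\subsection{A better distribution for four or more summands}

Let $n\ge4$ and $0<a<a_*$, so that $W=W(a)<0$. Take the solution of \eqref{obst}
at level $a$, let $\eta$ attain $W$, and put $\epsilon=|W|/10$.

By Lemma~\ref{lem:obst}(i), every point outside $\Omega$ is joined to infinity by
a vertical half-line outside $\Omega$. So the components of $\Omega$ are simply
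connected, and $V-U^\rho=\re h$ in $\Omega$ for an analytic function $h$. Since
$\rho$ vanishes almost everywhere outside $\Omega$, we can restrict it to a
compact subset of $\Omega$ while changing $U^\rho$ by at most $\epsilon$ on
$\overline\Omega$. Apply Lemma~\ref{lem:nodes} to this restriction. For large $v$,
the set $T$ lies in a fixed compact subset of $\Omega$, and $V\ge-\epsilon$ on
$T$. Moreover,
\begin{equation}\label{Ph}
\e^{v(V-2\epsilon)}\le|P\e^{vh}|\le\e^{v(V+2\epsilon)}
\end{equation}
in $\Omega$ at distance at least $1/v$ from $T$. The same bounds hold on $T$ with
$P'$ in place of $P$.

For $F\in\cF$ and $G=F\e^{-vz^2/2}$, let
\[
A(F)\triangleq\sqrt v\,\e^{-av}\|F\|_\cF+\sum_{s\in T}|G(s)|\e^{-vV(s)} .
\]
Lemma~\ref{lem:dual} gives $|G|\le CA(F)\e^{v\Psi_a}$ everywhere, and $\Psi_a=V$
outside $\Omega$. The function $G/(P\e^{vh})$ is meromorphic in $\Omega$, with at
most simple poles, all in $T$. By \eqref{Ph}, its boundary values and the sum of
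the moduli of its residues are at most $CA(F)\e^{2\epsilon v}$. Subtract the
principal parts and apply the maximum principle. The same bound follows at the
points of $\Omega$ with $|y|=\eta$. Hence
\[
|G|\le CA(F)\e^{v(V+4\epsilon)}\quad\text{on the whole lines }|y|=\eta .
\]
On these lines $V-2\pi\eta\le W$, by Lemma~\ref{lem:obst}(ii), and $V$ decreases
quadratically at infinity. So \eqref{contour} gives, for large $v$,
\begin{equation}
\Big|\int F\,d(\gamma_1-\Gamma)\Big|\le\e^{-5\epsilon v}A(F)
\qquad\forall\,F\in\cF .
\end{equation}

Apply the Hahn--Banach theorem in $\cF\oplus\C^T$, with the norm given by the two
terms of $A$. We obtain a measure $\omega$ on $T$, with masses of modulus at most
$\e^{-v(5\epsilon+x^2/2+V(x))}$, such that $\gamma_1+\omega-\Gamma$ has norm
$\lesssim\e^{-av}$ as a functional on $\cF$. Replace $\omega$ by its real and even
part, which preserves both properties. By Lemma~\ref{lem:dual},
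\begin{equation}\label{omega}
\|\gamma_1+\omega-\Gamma\|\lesssim\e^{-av},\qquad
|\omega(k)|\le\e^{-v(4\epsilon+x^2/2+V(x)_+)}\quad(x=k/v).
\end{equation}
We also have
\[
V(x)_++\frac{x^2}4\ge W+\frac{\pi^2}{4\lambda^2}=W+\frac{a_1}n\qquad(x\in\R).
\]
This is immediate for $|x|\ge\pi/\lambda$, and follows from \eqref{realV}
otherwise. Since $|T|=O(v)$,
\begin{equation}\label{omega2}
\sum_k|\omega(k)|\e^{k^2/(4v)}\lesssim\e^{-v(W+a_1/n)} .
\end{equation}

Testing \eqref{omega} on $F=1$ and $F=z^2$ shows that the mass and the second
moment of $\gamma_1+\omega$ on $\Z$ differ from $1$ and $v$ by $\lesssim\e^{-av}$.
We correct both by symmetric changes of size $\lesssim\e^{-av}$ at $k=0,\pm1$, and
call the result $p$. The ratio $p/\gamma_1$ is exponentially close to $1$,
uniformly in $k$, while $\log\gamma_1$ has second difference $-1/v$. So $p$ is a
symmetric log-concave distribution with support $\Z$ and variance $v$. By
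Lemma~\ref{lem:upper}, \eqref{omega} and \eqref{omega2},
\[
D_n(X)\lesssim\e^{-2av}+\e^{-2(a_1+nW(a))v}+\e^{-n\pi^2v}.
\]
As $a\uparrow a_*$, we have $W(a)\to0$. Since $a_*\le a_1<n\pi^2/2$, the smallest
of the three exponents tends to $2a_*$. This completes the proof of
Theorem~\ref{thm:main}.

\section{Discussion and Conclusions}

\subsection{The margin in the semi-asymptotic EPI}

Let $\mathcal X_v$ be the class of integer random variables with variance $v$, all
moments finite, and span one (the differences of the support generate $\Z$). For
$X\in\mathcal X_v$, Knessl's expansion \cite{Kn} reads
$H(X^{(m)})=\frac12\log(2\pi\e mv)-c_X/m+O(m^{-2})$, where $c_X$ is a constant. As
in Section 3.2 of Ref.~\cite{SDM}, it follows that
\begin{align}
f_n(X)&\triangleq\lim_{m\to\infty}
\Big[\e^{2H(X^{(m+n)})}-\e^{2H(X^{(m)})}-\e^{2H(X^{(n)})}\Big]\nonumber\\
&=2\pi\e nv\big[1-\e^{-2D_n(X)}\big].
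\end{align}
Our examples belong to $\mathcal X_v$, so Theorem~\ref{thm:main} gives the
following.

\begin{corollary}
Fix $n\ge2$. There is $v_0(n)$ such that for every $v\ge v_0(n)$ and
$X\in\mathcal X_v$, the EPI holds for $(X^{(m)},X^{(n)})$ once $m$ is large enough
in terms of $X$ and $n$. Moreover,
$\inf_{X\in\mathcal X_v}f_n(X)=\e^{-(\psi(n)+o(1))v}$ as $v\to\infty$.
\end{corollary}

The restriction $n\ge2$ is necessary. The normalizing sum of the discrete Gaussian
exceeds $\sqrt{2\pi v'}$, so its entropy exceeds
$\frac12\log(2\pi v')+v/(2v')\ge\frac12\log(2\pi\e v)$. Thus it has $f_1(X)<0$ for
every $v$.

\subsection{Conclusions}

For each fixed $n\geq2$ and large variance, the inequality
$H(X^{(n)})<\frac12\log(2\pi\e nv)$ holds for all integer distributions, and
$\e^{-(\psi(n)+o(1))v}$ is the largest amount by which it can be improved
uniformly. From four summands on, the discrete Gaussian does not attain this
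exponent.

We do not have a closed form for $\psi(n)$ when $n\ge4$, and our proof gives no
explicit $v_0(n)$. We have also not determined the smallest margin in \eqref{epi}
when both $m$ and $n$ are fixed.

\appendix

\section{Proof of Lemma \ref{lem:obst}}\label{app:obst}

We use the maximum principle in the following form. Let a continuous function be
non-positive on the boundary of a domain. If the set where it is positive is
bounded, and it is subharmonic on that set, then the set is empty. We write
$\Psi=\Psi_a$.

\emph{Existence.} Let $B$ be a large disc centred at $0$, and let
$\vartheta(s)=\min(1,s_+)$. The Green potentials in $B$ of signed measures bounded
by $\kappa\,dA+2\pi\,dx$ are uniformly bounded and equicontinuous. By Schauder's
theorem, for each $\epsilon>0$ there is a continuous solution of
\[
\Delta u=\kappa\,\vartheta(u/\epsilon)\,dA
-2\pi\,\vartheta((\Psi-u)/\epsilon)\,dx,\qquad u|_{\partial B}=0 .
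\]
It is superharmonic where it is negative, so $u\ge0$. Let $\epsilon\to0$ along a
sequence for which $u$ converges uniformly and the two densities converge weak-$*$.
The limit satisfies \eqref{obst} in $B$.

We have $\Delta b=\kappa\one_{\{|y|<\pi/\kappa\}}dA-2\pi\,dx$. So $u-b$ is
subharmonic where it is positive, and $u\le b$. For $|x|>x_a=\sqrt{2a/\lambda}$ we
have $\rho=0$, and the same argument gives $u\le b(|x|-x_a)$ there. Hence $u$ is
supported in a rectangle independent of $B$, and its extension by zero solves
\eqref{obst}.

\emph{Comparison.} Let $u$ and $\tilde u$ solve \eqref{obst} with obstacles $\Psi$
and $\tilde\Psi$, both of Laplacian $\kappa$. Suppose that $\Psi\le\tilde\Psi$ in
a domain, which is either $\C$ or a half-plane $x>t$. In the second case, suppose
that $u=\tilde u$ and $\Psi=\tilde\Psi$ on its boundary.

Where $u>\tilde u$, we have $\chi=1$, and $\rho>0$ forces $\tilde u<\tilde\Psi$ and
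$\tilde\rho=1$. So $u-\tilde u$ is subharmonic there, and $u\le\tilde u$. Where
$V>\tilde V$, we have $\tilde u>0$ and $\tilde\chi=1$, and $\tilde\rho>0$ forces
$V>0$ and $\rho=1$. So $V-\tilde V$ is subharmonic there, and $V\le\tilde V$.

Suppose in addition that $\Psi<\tilde\Psi$ in the domain. At a non-real zero of
$\tilde V-V$ we have $\tilde u>0$. So $\tilde V-V$ is superharmonic nearby, and
hence vanishes nearby. By connectedness it would vanish in the whole upper or
lower half of the domain, which is false far from the origin. Thus $V<\tilde V$
off the real axis.

Taking $\tilde\Psi=\Psi$ gives uniqueness, and hence the symmetries. Taking
$\tilde\Psi=\Psi_{a'}$ gives (iii). Taking for $\tilde u$ and $\tilde\Psi$ the
reflections of $u$ and $\Psi$ in the line $x=t>0$ gives (ii) and the monotonicity
of $u$ in $|x|$.

\emph{Monotonicity in $y$.} For $y>t>0$, let $z'=x+i(2t-y)$. Where $u(z)>u(z')$,
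we have $\Delta u=\kappa$ at $z$, and $\Delta u\le\kappa$ everywhere. The maximum
principle gives $u(z)\le u(z')$.

Let $w=b-u\geq0$. Where $w(z)>w(z')$, we have $y<\pi/\kappa$, so $\Delta w\ge0$
near $z$. We also have $u(z')>u(z)\ge0$ there. So this set is bounded, and
$\Delta w\le0$ near $z'$. The maximum principle gives $w(z)\le w(z')$, which
completes (i). \qed

\section{Proof of Lemma \ref{lem:lower}}\label{app:lower}

The measures $p$ are supported in $[-L-1,L+1]$ and their masses tend to $1$. Along
a subsequence they satisfy a large deviation principle with speed $v$ and a good
rate function $I$ (see Chapter 4 of Ref.~\cite{DZ}, also for the contraction
principle and Varadhan's upper bound). Chebyshev's inequality gives $I(0)=0$. The
rate function of $p_j$ is
$I_j(x)=\min\{\sum_{i\le j}I(x_i):\sum_{i\le j}x_i=x\}$. By \eqref{hell},
\begin{equation}\label{In}
I_n(x)\ge\frac{\min(x^2,L^2)}{2n},\quad\text{with equality for }|x|<L .
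\end{equation}
Put $r=\sqrt{2a/n}<\pi$. Steps 1 and 2 concern only the function $I$ and are
invariant under scaling. In these two steps we therefore take $a=n$. Then $L=2n$,
$r=\sqrt2$, and the cut-off in the lemma is $n+1$.

\medskip\noindent\emph{Step 1: $I(s)=s^2/2$ for $|s|\le2$.}
From $nI(s)\ge I_n(ns)$ we get $I(s)\ge s^2/2$ on $[-2,2]$. Suppose that equality
holds on $[0,s]$, where $0\le s<2$. We claim that $(s,\dots,s)$ is the only
minimizer for $I_n(ns)$.

Any other minimizer has a coordinate, say $x_1$, greater than $s$. Since
$I_n(x_1)\le I(x_1)\le ns^2/2<2n$, we have $x_1<2n$. So there is $s'\in[0,s]$ with
$y_1=x_1+(n-1)s'\in(ns,2n]$. Let $y_2=x_2+\dots+x_n+s'=ns+ns'-y_1$, which lies in
$[-2n,2n]$. By \eqref{In},
\[
\frac{(ns)^2+(ns')^2}{2n}=\sum_iI(x_i)+nI(s')\ge I_n(y_1)+I_n(y_2)
\ge\frac{y_1^2+y_2^2}{2n}.
\]
This is impossible, because $y_1+y_2=ns+ns'$ and $y_1>ns\ge ns'$. The claim
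follows.

By compactness and lower semicontinuity, for $s''$ near $s$ all coordinates of a
minimizer for $I_n(ns'')$ lie in $(-2,2)$. There $I(x)\ge x^2/2$, so strict
convexity forces them all to equal $s''$, and $I(s'')=s''^2/2$. The set where
equality holds is also closed. It therefore contains $[0,2]$, and likewise
$[-2,0]$.

Adding coordinates from $[-2,2]$ and using \eqref{In}, we obtain
\begin{equation}\label{I0}
I(x)\ge I_0(x)\triangleq
\begin{cases}x^2/2,&|x|\le2,\\[2pt]
2n-\dfrac{(2n-|x|)_+^2}{2(n-1)},&|x|\ge2,\end{cases}
\end{equation}
and
\begin{equation}\label{In1}
I_{n-1}(x)\ge\min\Big(\frac{x^2}{2(n-1)},\,2n-2\Big).
\end{equation}

\medskip\noindent\emph{Step 2: the cost of the cut-off.}
Let $x=\sum_{i\le n}x_i$ and $|\tau|\le\sqrt2$. We claim that
\begin{equation}\label{cost}
\sum_iI(x_i)-\tau x\ge n-n\tau^2
\end{equation}
in each of the following cases:
\begin{enumerate}
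\item[(A)] $|x|\le2n$, and $|x_i|\ge n+1$ for some $i$;
\item[(B)] $|x|\ge2n$, and $|x_i|\le n+1$ for all $i$.
\end{enumerate}
It suffices to have $\sum I(x_i)\ge n+x^2/(4n)$. For $2\le x_1\le2n$, a direct
calculation gives
\begin{equation}\label{ident}
I_0(x_1)+\frac{(x-x_1)^2}{2(n-1)}-n-\frac{x^2}{4n}
=\frac{(n+1)(x-2n)^2}{4n(n-1)}+\frac{(x-2n)(n+1-x_1)}{n-1}.
\end{equation}

In case (A), we may assume $x_1\ge n+1$. If $x_1\ge2n$ or $|x-x_1|\ge2(n-1)$, then
\eqref{I0} and \eqref{In1} give $\sum I(x_i)\ge2n\ge n+x^2/(4n)$. Otherwise we use
\eqref{In1} and \eqref{ident}, whose right side is non-negative.

In case (B), we may assume $x\ge2n$. Let $J(s)=I_0(s)-\tau s+\tau^2/2$. It
suffices to prove $\sum J(x_i)\ge n-n\tau^2/2$ at a point that minimizes this sum
over the cube, for the given $x$. We have
\[
J(\pm(n+1))\ge n-\tfrac12n\tau^2+\tfrac12(n+1)(|\tau|-1)^2\ge n-\tfrac12n\tau^2\ge0 .
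\]
Also, $J\ge0$ on $[-2,2]$, and $J$ is strictly concave on each of the intervals
$2\le|s|\le n+1$. Thus $J\ge0$ on $[-n-1,n+1]$, and we are done if some
$|x_i|=n+1$. Otherwise, strict concavity allows at most one coordinate of the
minimizer to lie outside $[-2,2]$. Since $x\ge2n$, we may then assume
$2\le x_1<n+1$ and $|x_i|\le2$ for $i\ge2$. Hence
$\sum I_0(x_i)\ge I_0(x_1)+(x-x_1)^2/(2(n-1))$, and the right side of
\eqref{ident} is again non-negative. This proves \eqref{cost}.

The same properties of $J$, used for $|\tau|\ge\sqrt2$, give
\begin{equation}\label{mgf}
\max_{|s|\le n+1}[\tau s-I_0(s)]\le\tfrac12(n+1)\tau^2-n .
\end{equation}

\medskip\noindent\emph{Step 3: the transform of the sum.}
We return to the original scale, and let $|\tau|\le r$. By \eqref{cost} and
Varadhan's upper bound, the integral of $\e^{v\tau x}$ against $p^{\otimes n}$
over the closed sets (A) and (B) is $\lesssim\delta\e^{nv\tau^2}$. This holds
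uniformly in $\tau$, since the supports are bounded. It controls the contributions
of $p_n-\tilde p^{*n}$ on $|x|\le L$ and of $\tilde p^{*n}$ on $|x|>L$.

Next, $|p_n-\gamma_n|\le2\sqrt{\gamma_n}\,|\sqrt{p_n}-\sqrt{\gamma_n}|
+(\sqrt{p_n}-\sqrt{\gamma_n})^2$. By \eqref{hell}, the Cauchy--Schwarz inequality
and $|\tau|L\le a+n\tau^2$,
\[
\sum_{|x|\le L}|p_n-\gamma_n|\e^{v\tau x}+\sum_{|x|>L}\gamma_n\e^{v\tau x}
\lesssim\delta\e^{nv\tau^2}+\delta^2\e^{v|\tau|L}\lesssim\delta\e^{nv\tau^2}.
\]
Let $\varphi$ be the transform of $\tilde p$. We have shown that
$|\varphi^n-\hat\gamma_n|\lesssim\delta\e^{nv\tau^2}$. With $f=\varphi/g$,
\eqref{theta} now gives
\begin{equation}\label{fn}
|f^n-1|\le\delta'\e^{nv|\zeta|^2/2}\qquad(|t|\le\pi,\ |\tau|\le r),
\end{equation}
where $\delta'=\e^{o(v)}\delta$.

\medskip\noindent\emph{Step 4: taking the $n$th root.}
The part of this rectangle where the right side of \eqref{fn} is at most $1/2$ is
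convex and contains $0$. Since $f(0)>0$, $f$ is the principal $n$th root of $f^n$
there, and $|f-1|\le C|f^n-1|$. In the rest of the rectangle we use
$|f-1|\le2+|f^n-1|$. Since $|g|\e^{-vQ^*}=\e^{-nv|\zeta|^2/2}$, both cases give
\begin{equation}\label{final}
|\varphi-g|\,\e^{-vQ^*}\lesssim\delta .
\end{equation}

If $|t|>\pi$ and $|\tau|\le r$, let $\zeta'=t'+i\tau$, where $|t'|\le\pi$ and
$t-t'\in2\pi\Z$. Then $|\varphi(\zeta)|=|\varphi(\zeta')|$, so
$|\varphi-g|(\zeta)\le|\varphi-g|(\zeta')+2|g(\zeta')|$. We have
$Q^*(\zeta)\ge Q^*(\zeta')$. Also $|t|+|t'|\ge2\pi$, so that
$t'^2+(n-1)t^2\ge n\pi^2>2a$. Hence \eqref{final} holds at $\zeta$ too.

If $|\tau|\ge r$ and $\tau$ is bounded, then $|\varphi|$ and $|g|$ are both
$\lesssim\delta\e^{(n+1)v\tau^2/2}$, by \eqref{mgf}. So \eqref{final} holds
uniformly on every fixed disc. Outside a large enough fixed disc, the bound
$|\varphi-g|\le\e^{v(L+1)|\tau|}+\e^{v\tau^2/2}$ shows that the contribution to
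$\|\tilde p-\Gamma\|^2$ is at most $\delta^2$. Therefore
$\|\tilde p-\Gamma\|\lesssim\delta$. \qed

\end{document}
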